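# Collaborative Exploration in Massive Multi-Player Bandits: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dakdouk, Féraud, Varsier, Maillé and Laroche proposed a protocol by which many IoT devices jointly estimate the quality of a few channels and then commit to an assignment. Their main guarantee is a pseudo-regret bound of order $T^{2/3}\log T$, with explicit dependence on the number of devices, the number of channels and the activity rate. We give a shorter proof for the same protocol and tuning. It rests on one quantity, the expected number of samples that a device collects beyond its quota. This surplus controls both the length of the exploration and the error of the pooled estimate, so no confidence event is needed. The constants obtained do not depend on the channel qualities.**

## I. Introduction

In an Internet of Things (IoT) network, many devices send occasional packets to a gateway over a few radio channels. Two packets sent on one channel at the same time are both lost, and outside traffic causes further losses at unknown rates. A device learns only whether its own packet was acknowledged. Devices can learn faster by pooling their observations, but their reports travel over the same unreliable channels.

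**Multi-Player Multi-Armed Bandits.** In [1], the authors treat the $N$ devices as players and the $K\le N$ channels as arms. Their protocol explores uniformly until enough samples have been reported, and then plays the policy that is best for the estimates. When every player is active with probability $p$, their main learning guarantee [1, Theorem 6] is

$$
R(T)\le O\left(\frac{T^{2/3}\log (NKT)}{p^{3/2}(1-p/K)^{2N-2}N}+K^{9/4}T^{2/3}\right). \tag{1}
$$

This is the theorem that we prove again.

**Related Work.** The model with randomly active players comes from [2]. In [3], the authors obtain smaller regret with other algorithms, which are centralized and observe collisions. In [4], the authors study the computation of good assignments under unequal activity rates. Neither result implies (1), and the only earlier proof we know is that of [1].

That proof builds three high-probability bounds. Hoeffding's inequality controls the estimates, and a geometric tail controls the retransmissions. A second use of Hoeffding's inequality, a union bound and a quadratic inequality then give a four-term bound on the duration. The regret is finally split between a good and a bad event. Along the way, the pooled observations are treated as an independent sample of fixed size. In the protocol, however, colliding players fail together, and both the sample sizes and the set of reporting players depend on the outcomes. The effects of such adaptivity on sample means are studied in [5].

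Our ingredients are classical. The explore-then-exploit decomposition is that of [1]; see also [6, Ch. 6]. Bounding an expected maximum by exponential moments is standard [7, Sec. 2.5]. Comparing a randomly indexed sum with one of fixed length is Anscombe's idea [8]. The observation that poor arms make communication slow but also cheap in regret is used in [9].

**Contributions and paper organization.** We replace the three high-probability bounds by two expectations, both expressed through the mean surplus of samples. The argument covers the dependence and adaptivity just described, and uses no result of [1]. Section II sets out the model. Section III reduces the regret to the two expectations (Lemma 1). Section IV bounds them (Lemmas 2 and 3), and deduces a bound for any quota (Theorem 1) and then (1) (Theorem 2). Section V concludes. The proofs are in Appendix A. Appendix B contains two complements on which the proofs do not depend.

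## II. Massively Multi-Player Multi-Armed Bandits

### A. Underlying assumptions

We keep the setting of [1, Theorem 6].

1) **Equal activity:** There are $N\ge\max(K,3)$ players. In each slot, each is active with probability $p\in(0,1)$ and then transmits on one arm.
2) **Collisions:** Arm $k$ is free of outside traffic with unknown probability $\theta^k$. A packet is acknowledged exactly when it is alone on a free arm. All activations and arm states are independent, within and across slots.
3) **Messages:** A packet can carry one message, which reaches all players if the packet is acknowledged.

### B. Problem Formulation

A policy $\pi$ gives each player a distribution over the arms. Let $g^k(\pi)\in[0,1]$ be the probability that exactly one player transmits on arm $k$. The mean reward per slot is

$$
\mu_{\boldsymbol\theta}(\pi)=\sum_{k=1}^K\theta^k g^k(\pi).
$$

Let $\pi^*_{\boldsymbol\theta}$ be a maximizer. If $\pi_t$ is the policy used in slot $t$, the pseudo-regret at horizon $T\ge2$ is

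$$
R(T)=\mathbb E\sum_{t=1}^T\big(\mu_{\boldsymbol\theta}(\pi^*_{\boldsymbol\theta})-\mu_{\boldsymbol\theta}(\pi_t)\big).
$$

We write

$$
a=p/K,\qquad \rho=(1-a)^{N-1},\qquad \Theta=\sum_k\theta^k\le K,\qquad L=\log(NK)\ge1 .
$$

We assume $\Theta>0$, since otherwise the regret is zero. Under the uniform policy, a given player transmits on arm $k$ with probability $a$, and such a transmission succeeds with probability $\rho\theta^k$. For this policy $g^k=Na\rho$, so

$$
Na\rho\le1. \tag{2}
$$

## III. Collaborative Exploitation

**Lemma 1.** *If the players explore until a random time $\tau$, output $\hat{\boldsymbol\theta}$, and then follow $\pi^*_{\hat{\boldsymbol\theta}}$, then*

$$
R(T)\le\Theta\,\mathbb E\tau+T\sum_{k=1}^K\mathbb E|\hat\theta^k-\theta^k| .
$$

Lemma 1 charges $\Theta$, rather than $K$, for a slot of exploration. This will cancel the factor $1/\Theta$ in the time needed to deliver a message.

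## IV. Collaborative Exploration

### A. Principle

Each player is asked for a quota of $m$ samples of each arm. In [1, Lemma 2], the quota is set from an accuracy $\epsilon$ and a confidence level $\delta$ by

$$
m=\left\lceil\frac{\log(2K/\delta)}{2\epsilon^2\rho^2N}\right\rceil. \tag{3}
$$

Ideally, exploration would last $m/a$ slots and every player would contribute exactly $m$ samples per arm. In fact, players keep sampling while they wait for one another. We measure the departure from the ideal run by these surplus samples.

### B. Description of the algorithm

With equal activity rates, Algorithm 3 of [1] runs as follows.

1) Every active player picks an arm uniformly and records the binary outcome as a sample of that arm.
2) Each player first announces $p$. Once all announcements are delivered, a player with at least $m$ samples of arm $k$ reports on it in two messages: an estimate $\hat\theta_n^k$, then a count $t_n^k\ge m$. The estimate is the mean of its first $t_n^k$ samples of the arm, divided by $\rho$. While a player has undelivered messages, each of its packets carries one.
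3) Exploration stops at the first time $\tau$ when some set $\mathcal N'$ of players, all of whose estimates are delivered, satisfies $\sum_{n\in\mathcal N'}t_n^k\ge Nm$ for every $k$. The output is

$$
\hat\theta^k=\frac{\sum_{n\in\mathcal N'}t_n^k\,\hat\theta_n^k}{\sum_{n\in\mathcal N'}t_n^k}. \tag{4}
$$

The pair $(\hat\theta^k_n,t^k_n)$ may be kept up to date, as in the pseudocode of [1], or frozen when it is sent. The proof covers both.

### C. Analysis of the algorithm

For the analysis, let uniform play continue forever.

**Lemma 2. *Exploration duration.*** *Let $\eta=13L/(\rho\sqrt m)$. There is a stopping time $\bar\tau\ge\tau$, by which every player has at least $m$ samples of every arm, such that*

$$
h:=a\,\mathbb E\bar\tau-m\quad\text{satisfies}\quad \Theta h\le\eta Km .
$$

By Wald's identity, $h$ is the expected surplus of any one player on any one arm at time $\bar\tau$. The same number bounds the error of the output.

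**Lemma 3. *Estimation error.*** *For every arm $k$,*

$$
\mathbb E|\hat\theta^k-\theta^k|\le\sqrt{\frac{2\theta^k}{\rho Nm}}\left(1+3\sqrt{\frac{Nh}{m}}\right).
$$

Inserting these two bounds in Lemma 1 gives the following.

**Theorem 1. *Pseudo-regret for any quota.*** *For every integer $m\ge1$, the algorithm followed by $\pi^*_{\hat{\boldsymbol\theta}}$ satisfies*

$$
R(T)\le(1+\eta)\frac{K^2m}{p}+\big(1+3\sqrt{N\eta}\big)\,KT\sqrt{\frac{2}{\rho Nm}} .
$$

It remains to substitute the tuning of [1]. Denote the two terms of (1) by

$$
U=\frac{T^{2/3}\log(NKT)}{p^{3/2}\rho^2N},\qquad V=K^{9/4}T^{2/3}.
$$

**Theorem 2. *Pseudo-regret upper bound.*** *Take $\delta=1/T$ and $\epsilon=K^{5/4}T^{-1/3}$ in (3). Then, for all $p$ and $\boldsymbol\theta$:*

*(a) $R(T)\le U+8V$ as soon as $T^{2/3}\ge338K^{5/2}N^3L^2$;*

*(b) $R(T)\le C_K(U+V)$ for every $T\ge2$, where $C_K$ depends only on $K$.*

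Part (a) is (1) with absolute constants for large $T$. This is the sense in which it is derived in [1], where terms of lower order in $T$ are discarded. Part (b) extends it to all horizons. No absolute constant is valid at all horizons, as Appendix B shows.

## V. Conclusion

The regret bound of [1] follows from one estimate of the mean surplus, which accounts for slow players, lost messages and the random choice of contributors. Since no confidence event is involved, the logarithm in (1) comes only from the tuning: for fixed $N$, $K$ and $p$, Theorem 1 with $m=\lceil T^{2/3}\rceil$ gives $R(T)=O(T^{2/3})$. A natural next step is to apply the argument to unequal activity rates, with the approximate assignments of [4].

## Appendix

### A. Proofs

We use two textbook facts.

- *Wald's identity:* if slots are i.i.d. and an event has probability $a$ in each, its expected number of occurrences up to a stopping time $\sigma$ is $a\,\mathbb E\sigma$.
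- *Doob's inequality:* a martingale $(M_t)$ satisfies $\mathbb E\sup_tM_t^2\le4\sup_t\mathbb EM_t^2$.

**1) Proof of Lemma 1:** A slot of exploration costs at most $\mu_{\boldsymbol\theta}(\pi^*_{\boldsymbol\theta})\le\Theta$. Since $\pi^*_{\hat{\boldsymbol\theta}}$ maximizes $\mu_{\hat{\boldsymbol\theta}}$, each later slot costs

$$
\mu_{\boldsymbol\theta}(\pi^*_{\boldsymbol\theta})-\mu_{\boldsymbol\theta}(\pi^*_{\hat{\boldsymbol\theta}})
\le\sum_k(\theta^k-\hat\theta^k)\big(g^k(\pi^*_{\boldsymbol\theta})-g^k(\pi^*_{\hat{\boldsymbol\theta}})\big)
\le\sum_k|\hat\theta^k-\theta^k|.\qquad\square
$$

**2) Proof of Lemma 2:** Wait successively until every player has:

- $m$ samples of every arm;
- one further acknowledged packet;
- $2K$ further acknowledged packets.

Let $\bar\tau$ be the end of the third stage. All announcements are delivered after the second stage, and all reports after the third. The set of all players then meets the stopping rule, so $\tau\le\bar\tau$.

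The length of each stage is the maximum of at most $NK$ waiting times $W_j$. Each $W_j$ is a sum of $r$ independent geometric variables of parameter $b$, where $(r,b)$ is respectively $(m,a)$, $(1,a\rho\Theta)$ and $(2K,a\rho\Theta)$. For such a geometric variable $G$ and $0<\lambda<1$,

$$
\mathbb Ee^{\lambda bG}=\frac{b}{e^{-\lambda b}-1+b}\le\frac1{1-\lambda}\le e^{\lambda/(1-\lambda)} .
$$

Jensen's inequality, with $\lambda=\sqrt L/(\sqrt r+\sqrt L)$, gives

$$
b\,\mathbb E\max_jW_j\le\frac1\lambda\log\sum_j\mathbb Ee^{\lambda bW_j}\le\frac L\lambda+\frac r{1-\lambda}=(\sqrt r+\sqrt L)^2 .
$$

Adding the three stages,

$$
h\le2\sqrt{mL}+L+\frac{(1+\sqrt L)^2+(\sqrt{2K}+\sqrt L)^2}{\rho\Theta}\le3L\sqrt m+\frac{10KL}{\rho\Theta}.
$$

Hence $\Theta h\le13KL\sqrt m/\rho=\eta Km$. $\square$

**3) Proof of Lemma 3:** Fix $k$ and put $q=\rho\theta^k$. Center each sample of arm $k$ by subtracting $q$, and let $D_n(s)$ be the sum of the first $s$ centered samples of player $n$. The denominator in (4) is at least $Nm$, so

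$$
\begin{aligned}
\rho Nm\,|\hat\theta^k-\theta^k|&\le\Big|\sum_{n\in\mathcal N'}D_n(t_n^k)\Big|\\
&\le\Big|\sum_{n=1}^ND_n(m)\Big|+\sum_{n\in\mathcal N'}|D_n(t_n^k)-D_n(m)|+\sum_{n\notin\mathcal N'}|D_n(m)| .
\end{aligned} \tag{5}
$$

One variance bound handles all three terms. In a given slot, let $\xi_n$ be the centered sample of player $n$, or $0$ if it does not transmit on arm $k$. Then $\mathbb E\xi_n=0$ and $\mathbb E\xi_n^2\le aq$. For $n\ne n'$ we have $\mathbb E\xi_n\xi_{n'}=a^2q^2$, because two simultaneous transmissions both fail. By (2), every set $B$ of players satisfies

$$
\mathbb E\Big(\sum_{n\in B}\xi_n\Big)^2\le aq|B|(1+Naq)\le2q\cdot a|B| .
$$

Here $a|B|$ is the expected number of samples that $B$ collects in the slot. If $B$ is chosen before each slot as a function of the past, these sums are martingale increments, and their second moments add. Therefore

$$
\mathbb E(\text{sum of the selected centered samples})^2\le2q\;\mathbb E(\text{number of selected samples}). \tag{6}
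$$

Let $c_n$ be the number of samples of arm $k$ that player $n$ has at time $\bar\tau$. Then $c_n\ge m$ and $\mathbb E(c_n-m)=h$. For $n\in\mathcal N'$, we also have $m\le t_n^k\le c_n$.

*a) The ideal run.* Select each player until it has $m$ samples. By (6), the first term of (5) has mean at most $\sqrt{2qNm}$.

*b) The surplus samples.* Select player $n$ alone, after its $m$-th sample and up to time $\bar\tau$. By (6) and Doob's inequality,

$$
\mathbb E\max_{m\le s\le c_n}|D_n(s)-D_n(m)|\le2\sqrt{2qh}.
$$

Summing over all players, the second term has mean at most $2N\sqrt{2qh}$.

*c) The omitted players.* Let $J=N-|\mathcal N'|$. The stopping rule gives $Nm\le\sum_{n\in\mathcal N'}c_n$, that is, $Jm\le\sum_{n\in\mathcal N'}(c_n-m)$. Thus $\mathbb EJ\le Nh/m$. By Cauchy–Schwarz and (6), the third term has mean at most

$$
\Big(\mathbb EJ\cdot\sum_{n=1}^N\mathbb ED_n(m)^2\Big)^{1/2}\le\Big(\frac{Nh}m\cdot2qNm\Big)^{1/2}=N\sqrt{2qh}.
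$$

Add the three bounds and divide by $\rho Nm$. $\square$

**4) Proof of Theorem 1:** Lemma 2 gives $\Theta\,\mathbb E\tau\le\Theta(m+h)/a\le(1+\eta)K^2m/p$. Next, sum Lemma 3 over the arms, using

$$
\sum_k\sqrt{\theta^k}\le K,\qquad \sum_k\sqrt{\theta^kh/m}\le\sqrt{K\Theta h/m}\le K\sqrt\eta .
$$

Lemma 1 concludes. $\square$

**5) Proof of Theorem 2:** Put $y=T^{2/3}/(2K^{5/2}N)$. The quota is $m=\lceil x\rceil$, where $x=y\log(2KT)/\rho^2\ge y/\rho^2$. Hence $\eta\le13L/\sqrt y$ and $x\le m\le(1+1/y)x$. Substitution gives $K^2x/p\le U/2$ and $KT\sqrt{2/(\rho Nx)}\le2V$. By Theorem 1,

$$
R(T)\le\tfrac12(1+\eta)(1+1/y)\,U+2\big(1+3\sqrt{N\eta}\big)V. \tag{7}
$$

(a) The hypothesis reads $y\ge(13NL)^2$. Then $\eta\le1/N\le1/3$ and $1/y\le1/2$, so (7) is at most $U+8V$.

(b) Since $R(T)\le KT$, we may assume $U<KT$. By (2), $U\ge T^{2/3}L\sqrt N/K^{3/2}$. These two inequalities give $y\ge L^2/(2K^{15/2})$, so $\eta$ and $1/y$ are bounded in terms of $K$ alone. The lower bound on $U$ also gives $\sqrt N\,V\le K^{15/4}U$. The claim follows from (7). $\square$

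### B. Complements

**1) The constant $C_K$ cannot be absolute:** Let $K$ be even, $p=K^{-6}$, $N=K^7/8$ and $T=K^7/2$. Give half of the arms mean $1$ and the others mean $0$.

With $1/(4p)$ players on each good arm, a packet succeeds with probability at least $3/4$. Under uniform play it succeeds with probability at most $1/2$. Each slot of exploration therefore costs at least $Np/4=K/32$.

Exploration cannot stop before some player has sent $K$ packets. The number $X$ of packets that one player sends by time $T$ satisfies $\mathbb E2^X\le e^{pT}=e^{K/2}$. Hence $\mathbb P(\tau\le T)\le N(\sqrt e/2)^K$, which tends to $0$ as $K\to\infty$. It follows that $R(T)\ge(1-o(1))K^8/64$. On the other hand $\rho\ge7/8$, so $U+V=O(K^7)$.

**2) Counts read later than estimates:** An implementation might freeze $\hat\theta_n^k$ after $s_n$ samples and weight it by a later count, so that $m\le s_n\le t_n^k\le c_n$. The sum in (5) then becomes

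$$
\sum_{n\in\mathcal N'}D_n(s_n)+\sum_{n\in\mathcal N'}(t_n^k-s_n)\frac{D_n(s_n)}{s_n}.
$$

The first part is bounded as before. For the second, let $Z=\sum_{n=1}^N(c_n-m)/(Nm)$, whose mean is $h/m$. Then

$$
\frac{\sum_{n\in\mathcal N'}(t_n^k-s_n)}{\sum_{n\in\mathcal N'}t_n^k}\le\min(1,Z)\le\sqrt Z .
$$

By (6) and Doob's inequality, $\mathbb E\max_n\max_{s\le c_n}D_n(s)^2\le8qN(m+h)$. By Cauchy–Schwarz, the mean error of $\hat\theta^k$ grows by at most $\sqrt{8qNh(1+h/m)}/(\rho m)$.

For a fixed instance $h=O(\sqrt m)$, so this is $O(m^{-3/4})$. With the tuning of Theorem 2, the regret bound gains a term $O(\sqrt T)$, and (1) still holds with absolute constants for large $T$.
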